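# A Short Proof of the Linear Programming Formulation under a Mixture of Multinomial Logit and Independent Demand Models

Claude

*Autonomous unpublished manuscript*

We revisit the theorem of Cao, Rusmevichientong and Topaloglu that a linear program solves the unconstrained assortment problem when one customer segment follows the multinomial logit model and another has independent demands. Our proof has one construction: replace all positive coordinates of an optimal solution by a single constant. Binding constraints stay binding, so the objective value cannot fall, and one chain of inequalities finishes the argument. The proof uses no extreme points, duality or integrality theorem. It allows revenues of either sign and applies to every optimal solution, whereas the original statement concerns basic ones. Together with linear programming duality, the same construction gives a short proof of the formula that recovers assortments from the compact linear program for network revenue management, under the original tie-breaking rule.

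*Keywords:* Assortment optimization, multinomial logit, independent demand, linear programming.

## 1. Introduction

Mixing choice models is a common way to describe a heterogeneous market, but it tends to make assortment decisions hard. Two multinomial logit segments already give an NP-hard problem (Rusmevichientong et al. 2014). Cao, Rusmevichientong and Topaloglu (2020, 2023), henceforth CRT, found an exception. With one multinomial logit segment and one independent demand segment, an optimal assortment can be read off a linear program (LP) of quadratic size. This paper gives an elementary proof of their result. Numbered references to CRT are to their March 2020 manuscript.

**Main Contributions:** We shorten the proofs behind the LP formulations of CRT.

*Assortment Optimization.* We prove their main result, Theorem 3.2, for arbitrary real revenues and for every optimal solution of the LP (our Theorem 3.2). The original proof rests on a description of the extreme points. That description splits the products into three classes, builds two perturbed solutions, checks their feasibility, and verifies a midpoint identity in four cases (CRT, Appendix B). We replace all of it by a comparison with one point, whose feasibility we never need to check.

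*Network Revenue Management.* To recover assortments from their compact LP, CRT show that each pair variable is the minimum of two product variables, provided that ties between optimal solutions are broken in favor of the no-purchase variable. Their proof uses a perturbed LP, its explicit dual and three auxiliary lemmas (CRT, Appendix E). Our comparison reduces this to a few lines (Lemma 5.1), and the recovery formula follows (Theorem 5.2).

**Related Literature:** The closest work is CRT. The formulations, the embedding of assortments into the LP, the device of discarding products with negative revenues, the Lagrangian argument in Section 4 and the recovery formula are all theirs. Gallego et al. (2015) and Sumida et al. (2019) give related LP formulations for a single customer segment.

Two standard techniques could also replace the extreme point analysis of CRT. The first is to undo the transformation of Charnes and Cooper (1962), check that vertices correspond to vertices, and invoke the integrality of the selection polytope (Rhys 1970, Balinski 1970). He et al. (2023) develop a general theory of such projective transformations, and Chen et al. (2024) and He et al. (2026) apply convexification of this kind to assortment problems. The second is to decompose a solution into its level sets, reweight them and average, as Charikar (2000) does for the densest subgraph LP. Khuller and Saha (2009) and Balalau et al. (2015) study that LP further, and our statement about the support of every optimal solution has a known counterpart there. Either technique must still be followed by the step that handles negative revenues. Our proof keeps that step but needs no change of variables, integrality theorem or decomposition.

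The observation that we use is classical: the faces of a polytope given by order constraints are determined by ties among the coordinates (see Stanley 1986). Our contribution is to apply it directly to an optimal solution of the LP of CRT. We were unable to consult the proofs in the journal version of CRT or in Chen et al. (2024), so our comparison does not cover them.

**Organization:** Section 2 sets up the model, and Section 3 contains the entire proof of the main theorem. Sections 4 and 5 treat the network problem. Section 6 concludes.

## 2. Problem Formulation

Let $N=\{1,\ldots,n\}$ index the products. Product $i$ has revenue $r_i\in\mathbb R$, preference weight $v_i>0$ in the multinomial logit segment, and demand probability $\theta_i\ge 0$ in the independent demand segment. The second segment has size $\lambda\ge0$ relative to the first. Writing $V(S)=\sum_{i\in S}v_i$, the scaled purchase probabilities under assortment $S\subseteq N$ are

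$$\phi_i(S)=\frac{v_i}{1+V(S)}+\lambda\,\theta_i\quad\text{for } i\in S,\qquad \phi_i(S)=0\quad\text{for } i\notin S.$$

The assortment problem is

$$z^*=\max_{S\subseteq N}\ \sum_{i\in S}r_i\,\phi_i(S). \tag{Mixture}$$

Negative revenues matter because, in the network problem, revenues are adjusted by dual multipliers.

## 3. Assortment Optimization

We collect the decision variables $x_0$, $\{x_i:i\in N\}$ and $\{y_{ij}:i,j\in N\}$ in a vector $\boldsymbol u$, and define

$$\mathcal P=\Big\{\boldsymbol u\ :\ x_0+\sum_{i\in N}v_i\,x_i=1,\quad 0\le x_i\le x_0,\quad 0\le y_{ij}\le x_i,\quad y_{ij}\le x_j\quad\forall\, i,j\in N\Big\},$$

$$d_i(\boldsymbol u)=v_i\,x_i+\lambda\,\theta_i\Big(x_i+\sum_{j\in N}v_j\,y_{ij}\Big).$$

Every point of $\mathcal P$ has $x_0>0$ and all coordinates in $[0,1]$. The LP of CRT is

$$z_{\mathsf{LP}}=\max_{\boldsymbol u\in\mathcal P}\ \sum_{i\in N}r_i\,d_i(\boldsymbol u). \tag{Assortment LP}$$

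Each assortment $S$ gives a point $\boldsymbol u^S\in\mathcal P$: set $x_0$, $x_i$ and $y_{ij}$ to $1/(1+V(S))$ for all $i,j\in S$, and set the other coordinates to zero. At this point, $x_i+\sum_{j}v_j\,y_{ij}$ is one for $i\in S$ and zero otherwise. Hence

$$d_i(\boldsymbol u^S)=\phi_i(S)\qquad\forall\, i\in N, \tag{1}$$

which shows that $z^*\le z_{\mathsf{LP}}$. The next lemma lets us go in the other direction.

**Lemma 3.1 (Flattening)** *Let $\boldsymbol u^*$ maximize a linear function $L$ over $\mathcal P$, and let $S^*=\{i\in N:x_i^*>0\}$. Obtain $\hat{\boldsymbol u}$ from $\boldsymbol u^*$ by replacing every positive coordinate with $1/(1+V(S^*))$. Then:*

*(i) $L(\boldsymbol u^*)\le L(\hat{\boldsymbol u})$.*

*(ii) $d_i(\hat{\boldsymbol u})=0$ for $i\notin S^*$, and $0<d_i(\hat{\boldsymbol u})\le\phi_i(Q)$ whenever $i\in Q\subseteq S^*$.*

*Proof:* Since $x_0^*>0$, the point $\hat{\boldsymbol u}$ satisfies the equality constraint of $\mathcal P$. An inequality constraint that binds at $\boldsymbol u^*$ says that a coordinate is zero or that two coordinates are equal, so it also binds at $\hat{\boldsymbol u}$. The other inequalities have slack at $\boldsymbol u^*$. Thus $\boldsymbol u^*+\epsilon\,(\boldsymbol u^*-\hat{\boldsymbol u})\in\mathcal P$ for small $\epsilon>0$, and the optimality of $\boldsymbol u^*$ gives (i).

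Since $y^*_{ij}>0$ forces $i,j\in S^*$, we have $\boldsymbol 0\le\hat{\boldsymbol u}\le\boldsymbol u^{S^*}$. The coefficients of $d_i$ are nonnegative, so (1) gives $v_i\,\hat x_i\le d_i(\hat{\boldsymbol u})\le\phi_i(S^*)$. This yields (ii), because $\phi_i(S^*)\le\phi_i(Q)$ for $i\in Q\subseteq S^*$. ∎

The main theorem now takes one chain of inequalities.

**Theorem 3.2 (LP Formulation)** *Let $\boldsymbol u^*$ be any optimal solution to the* Assortment LP*, basic or not. Then $S^*=\{i\in N:x_i^*>0\}$ solves the* Mixture *problem, and $z_{\mathsf{LP}}=z^*$.*

*Proof:* Take $\hat{\boldsymbol u}$ from Lemma 3.1 and let $Q=\{i\in S^*:r_i\ge0\}$. Then

$$z_{\mathsf{LP}}\ \overset{(a)}{\le}\ \sum_{i\in S^*}r_i\,d_i(\hat{\boldsymbol u})\ \overset{(b)}{\le}\ \sum_{i\in Q}r_i\,d_i(\hat{\boldsymbol u})\ \overset{(c)}{\le}\ \sum_{i\in Q}r_i\,\phi_i(Q)\ \le\ z^*\ \le\ z_{\mathsf{LP}},$$

where (a) and (c) come from the lemma, and (b) drops one strictly negative term for each $i\in S^*\setminus Q$. Equality must hold throughout. Therefore $Q=S^*$, and this assortment earns $z^*=z_{\mathsf{LP}}$. ∎

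Allowing nonbasic solutions has an immediate consequence. If $S$ and $S'$ are optimal assortments, then applying the theorem to $\frac12(\boldsymbol u^S+\boldsymbol u^{S'})$ shows that $S\cup S'$ is optimal too.

## 4. Network Revenue Management

Suppose that there are $T\ge1$ time periods and a finite set $M$ of resources. Resource $q$ has capacity $c_q\ge0$, and a sale of product $i$ uses $a_{qi}$ units of it. With $w(S)$ denoting the probability of offering $S$, the approximation of Gallego et al. (2004) and Liu and van Ryzin (2008) is

$$\max_{\boldsymbol w\ge \boldsymbol 0}\Big\{T\sum_{S\subseteq N}\sum_{i\in N}r_i\,\phi_i(S)\,w(S)\ :\ T\sum_{S\subseteq N}\sum_{i\in N}a_{qi}\,\phi_i(S)\,w(S)\le c_q\ \ \forall\, q\in M,\ \ \sum_{S\subseteq N}w(S)=1\Big\}. \tag{Choice-Based LP}$$

CRT replace it with

$$\max_{\boldsymbol u\in\mathcal P}\Big\{T\sum_{i\in N}r_i\,d_i(\boldsymbol u)\ :\ T\sum_{i\in N}a_{qi}\,d_i(\boldsymbol u)\le c_q\ \ \forall\, q\in M\Big\}. \tag{Compact LP}$$

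The empty assortment gives a feasible solution to each problem.

From here on, we use LP duality in the following form (Bertsimas and Tsitsiklis 1997, Chapter 4). Let $f$ be linear, let $\mathcal X$ be a polytope, and suppose that $\max\{f(\boldsymbol u):\boldsymbol u\in\mathcal X,\ A\boldsymbol u\le\boldsymbol b\}$ is feasible. Its optimal value is the minimum, which is attained, of the dual function

$$D(\boldsymbol\mu)=\max_{\boldsymbol u\in\mathcal X}\ \big\{f(\boldsymbol u)+\boldsymbol\mu^\top(\boldsymbol b-A\boldsymbol u)\big\}$$

over $\boldsymbol\mu\ge\boldsymbol 0$. The minimizers are the optimal dual multipliers, and at any minimizer every optimal primal solution attains the maximum defining $D$. For constraints $A\boldsymbol u=\boldsymbol b$, the same holds with $\boldsymbol\mu$ unrestricted in sign.

The next result is Theorem 6.1 of CRT. We include their argument for completeness.

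**Theorem 4.1 (Equivalence of LP Formulations)** *The* Choice-Based LP *and the* Compact LP *share their optimal value and their set of optimal dual multipliers for the capacity constraints.*

*Proof:* Dualize the capacity constraints and put $\rho_i=r_i-\sum_{q\in M}a_{qi}\,\mu_q$. A linear function on a simplex is maximized at a vertex, so the two dual functions are

$$\sum_{q\in M}c_q\,\mu_q+T\max_{S\subseteq N}\sum_{i\in S}\rho_i\,\phi_i(S)\qquad\text{and}\qquad\sum_{q\in M}c_q\,\mu_q+T\max_{\boldsymbol u\in\mathcal P}\sum_{i\in N}\rho_i\,d_i(\boldsymbol u).$$

They coincide by Theorem 3.2 with revenues $\rho_i$, so they have the same minimum and the same minimizers. ∎

## 5. Recovering a Primal Solution

As in CRT, we break ties among optimal solutions to the Compact LP by maximizing $x_0$. The next lemma gives their Lemma 7.1 without requiring a basic solution.

**Lemma 5.1 (Pair Variables)** *Let $\boldsymbol u^*$ have the largest $x_0$ among the optimal solutions to the* Compact LP*. Then $y^*_{ij}=\min\{x_i^*,x_j^*\}$ for all $i,j\in N$ with $\lambda\,\theta_i>0$.*

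*Proof:* Every $\boldsymbol u\in\mathcal P$ with $d_i(\boldsymbol u)=d_i(\boldsymbol u^*)$ for all $i\in N$ is optimal for the Compact LP, so $\boldsymbol u^*$ maximizes $x_0$ over these points. Dualizing the $n$ equalities gives $\boldsymbol\rho\in\mathbb R^n$ such that $\boldsymbol u^*$ maximizes $L(\boldsymbol u)=x_0+\sum_{i\in N}\rho_i\,d_i(\boldsymbol u)$ over $\mathcal P$. Take $S^*$ and $\hat{\boldsymbol u}$ from Lemma 3.1, and let $Q=\{i\in S^*:\rho_i>0\}$. By (1) and that lemma,

$$\frac1{1+V(Q)}+\sum_{i\in Q}\rho_i\,\phi_i(Q)\ =\ L(\boldsymbol u^Q)\ \le\ L(\boldsymbol u^*)\ \le\ L(\hat{\boldsymbol u})\ \le\ \frac1{1+V(S^*)}+\sum_{i\in Q}\rho_i\,\phi_i(Q).$$

Thus $V(Q)\ge V(S^*)$, which forces $Q=S^*$. If $y^*_{ij}<\min\{x^*_i,x^*_j\}$ and $\lambda\,\theta_i>0$, then $i\in S^*=Q$. A small increase in $y^*_{ij}$ then stays in $\mathcal P$ and raises $L$ at rate $\rho_i\,\lambda\,\theta_i\,v_j>0$, a contradiction. ∎

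Given such a solution, relabel the products so that $x_0^*\ge x_1^*\ge\cdots\ge x_n^*$. Put $x^*_{n+1}=0$, $S_0=\varnothing$ and $S_k=\{1,\ldots,k\}$. Define

$$\hat w(S_k)=(x_k^*-x_{k+1}^*)\,(1+V(S_k))\qquad\text{for } k=0,1,\ldots,n, \tag{Recovery}$$

and let $\hat w(S)=0$ for every other assortment. We now obtain Theorem 7.2 of CRT.

**Theorem 5.2 (Recovering an Optimal Solution)** *If $\boldsymbol u^*$ has the largest $x_0$ among the optimal solutions to the* Compact LP*, then the weights $\hat{\boldsymbol w}$ given by the* Recovery *formula solve the* Choice-Based LP*.*

*Proof:* The weights are nonnegative. Let $\bar{\boldsymbol u}=\sum_{k=0}^n\hat w(S_k)\,\boldsymbol u^{S_k}$. The $k$-th term equals $x_k^*-x_{k+1}^*$ in the coordinates $x_0$, $x_i$ and $y_{ij}$ with $i,j\le k$, and vanishes elsewhere. Telescoping gives

$$\bar x_0=x_0^*,\qquad\bar x_i=x_i^*,\qquad\bar y_{ij}=x^*_{\max\{i,j\}}=\min\{x_i^*,x_j^*\}.$$

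Each $\boldsymbol u^{S_k}$ satisfies the equality constraint of $\mathcal P$, so $\sum_{k}\hat w(S_k)=\bar x_0+\sum_i v_i\,\bar x_i=1$. Moreover,

$$\sum_{k=0}^n\hat w(S_k)\,\phi_i(S_k)\ \overset{(a)}{=}\ d_i(\bar{\boldsymbol u})\ \overset{(b)}{=}\ d_i(\boldsymbol u^*)\qquad\forall\, i\in N.$$

Here (a) uses (1) and linearity. Step (b) uses Lemma 5.1 when $\lambda\,\theta_i>0$, and otherwise $d_i$ does not involve the pair variables. Hence $\hat{\boldsymbol w}$ has the same resource consumption and revenue as $\boldsymbol u^*$. It is therefore feasible, and it is optimal by Theorem 4.1. ∎

## 6. Conclusions

The proof that the Assortment LP is exact comes down to two facts. Its inequalities only compare a variable with another variable or with zero, so an optimal solution can be flattened without loss. Removing products never lowers the demand for those that remain, so products with negative revenues can be discarded. The same two facts drive the recovery of assortments in the network problem. We have not revisited the results of CRT on product priorities, comparative statics or cardinality constraints. It would be interesting to find other choice models whose purchase probabilities admit a linear description through order constraints and one normalization, since the flattening step would carry over.
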